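\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Finite-Time Stabilization for a Nonlinear Hyperbolic PDE Class:\\ Periodic Volterra Feedback of Order Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feedback that linearizes a transport PDE with a Volterra nonlinearity is an infinite Volterra series. Its truncations are known to stabilize, but the guarantee is local and the convergence is asymptotic. This paper removes both limitations at order two, by allowing a linear term and kernels that are periodic in time. Fix a sup-norm bound on the initial state and an $L^1$ radius within the convergence radius of the plant's series. Consider the states that some input steers to zero in one crossing time within these bounds. We construct one feedback that brings all of them exactly to zero within $4+\eps$ crossing times, from any initial time, and makes the origin uniformly stable in the sup-norm. For entire, globally Lipschitz nonlinearities this covers any prescribed ball. The feedback has no internal state: it stores products in the transport domain and reads them back. Its kernels depend on the exact model and on the chosen bounds, and are uniformly bounded in $L^1$ but not pointwise. For an explicit plant we also show that no truncation has a settling time on any ball, and that infinitely many truncations have a nonzero equilibrium in one fixed ball.
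\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how much is lost when the boundary feedback for a nonlinear hyperbolic Volterra PDE must have finite Volterra order. Krstic~\cite{PartI} obtains finite order by truncating the exact linearizer, and proves local asymptotic stability. We keep the plant class of~\cite{PartI}, fix the order at two, and redesign the kernels as periodic functions of time. This gives exact convergence in finite time, with null controllability in place of a smallness condition.

\subsection*{Previous results on boundary control of PDEs with Volterra nonlinearities}
Backstepping by Volterra series originates with Vazquez and Krstic~\cite{VK}, for parabolic plants. The hyperbolic version is due to Krstic~\cite{K1}, who maps the plant, near the origin, to a pure transport equation. The resulting feedback extinguishes small states in one crossing time and has infinitely many terms.

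The closest work is~\cite{PartI}. It shows that truncation at any order $N\ge2$ gives asymptotic stability on a sup-norm ball determined by a small-gain condition. After one crossing time the state lies in a residual ball whose radius tends to zero as $N\to\infty$. The sequel~\cite{PartII} replaces the truncation by a neural operator, and~\cite{Adaptive} treats unknown kernels. All three results are local, with asymptotic or practical convergence. For other nonlinear hyperbolic systems, finite-time stabilization has been obtained by feedbacks that are not restricted to a finite order~\cite{SA,SAC,CN}.

Several of our tools come from elsewhere. Writing the exact feedback as a prediction along characteristics follows Strecker and Aamo~\cite{SA}. The power of periodic memoryless feedback is classical in finite dimensions, for linear~\cite{MAW,AW} and nonlinear~\cite{Coron} systems. Using time slots of a delay line as the nodes of a computation is the idea of Appeltant et al.~\cite{Appeltant} and, with modulated feedback loops, of Stelzer et al.~\cite{Stelzer}. Making an analytic function linear by listing all monomials goes back to Carleman~\cite{Carleman}. Our selection of readout coefficients is an argument of Bartle--Graves type~\cite{BG}.

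\subsection*{Results of this paper}
Theorem~\ref{thm:main} goes beyond the main theorem of~\cite{PartI} in two respects, both at order two. First, the state becomes exactly zero, within a time $4+\eps$ that does not depend on the plant or on the size of the data. Second, the region of attraction can be made to contain any one of the sets $\Ncal(M,R)$ of Definition~\ref{def:N}. These sets exhaust the states that any input can steer to zero in the minimal time one.

The price is that the feedback has a linear term and time-periodic kernels, which depend on $M$, $R$ and $\eps$. A secondary result, Theorem~\ref{thm:limits}, shows that some change of controller is needed. For a plant in which every state is null controllable, no truncation has a settling time. Moreover, infinitely many truncations, and all time-invariant purely quadratic feedbacks, leave a nonzero equilibrium in a fixed ball.

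The construction uses the plant as a memory. A value applied at the boundary travels through the domain for one time unit. A moving kernel can read it, multiply it by a measurement, and apply the product at the boundary. Repeating this step produces polynomials of any degree. There are three difficulties. The stored values act on the plant and are altered by it. Extinction requires an exact identity, so polynomial approximation is not enough. Finally, the loop may be closed in the middle of a computation, when the memory holds arbitrary data.

\paragraph*{\normalfont\em Organization of the paper.}
Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:main} states the main theorem. Sections~\ref{sec:predictor}--\ref{sec:reading} construct the feedback. Sections~\ref{sec:wellposed} and~\ref{sec:proof} analyze the closed loop. Section~\ref{sec:limits} treats the limits of truncation, and Section~\ref{sec:concl} lists open questions. Two auxiliary proofs are in the appendices.

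\paragraph*{\normalfont\em Terminology.}
We write $u(t)=u(\cdot,t)$, $u^{\otimes n}(\xi)=u(\xi_1)\cdots u(\xi_n)$, and $\|\cdot\|_p$ for $L^p$ norms. The \emph{source} is the term $\phi$ in $u_t=u_x+\phi$, and its integral along a characteristic is the \emph{drift}. A \emph{slot} is a time interval on which the feedback is given by one formula.

\section{Problem formulation and standing results}\label{sec:problem}

\subsection{Plant and feedback}
We consider
\begin{gather}
u_t(x,t)=u_x(x,t)+F[u(t)](x),\qquad u(1,t)=U(t),\qquad u(t_0)=u_0,\label{eq:plant}\\
F[u](x)=\sum_{n\ge2}\int_{T_n(x)}f_n(x,\xi)\,u^{\otimes n}(\xi)\,d\xi,\label{eq:F}
\end{gather}
for $x\in[0,1]$, where $T_n(x)=\{0\le\xi_n\le\dots\le\xi_1\le x\}$. A \emph{Volterra feedback of order two} is a law
\begin{equation}
U(t)=\int_0^1q_1(t,\xi)\,u(\xi,t)\,d\xi+\int_{T_2(1)}q_2(t,\xi_1,\xi_2)\,u(\xi_1,t)\,u(\xi_2,t)\,d\xi
\label{eq:feedback}
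\end{equation}
with measurable kernels such that
\begin{equation}
\sup_t\bigl(\|q_1(t,\cdot)\|_1+\|q_2(t,\cdot)\|_1\bigr)<\infty.
\label{eq:gain}
\end{equation}
Such a law is Lipschitz on bounded subsets of $L^\infty(0,1)$, uniformly in time.

\subsection{Standing assumption and imported result}

\begin{assumption}[Plant kernel growth, as in \cite{PartI}]\label{ass:f}
For some $D_f,\rho_f>0$ and all $n\ge2$, $\|f_n\|_\infty\le n!\,D_f/\rho_f^{n-1}$.
\end{assumption}

Put $g_n=\|f_n\|_\infty/n!$ and $g(s)=\sum_{n\ge2}g_ns^n$. Let $\rho\in[\rho_f,\infty]$ be the radius of convergence of $g$. After symmetrization, the $n$th term of \eqref{eq:F} is $\int_{[0,1]^n}\tilde f_n(x,\xi)u^{\otimes n}(\xi)\,d\xi$. We take $\tilde f_n$ Borel, bounded everywhere by $g_n$, and zero unless $\xi\in[0,x]^n$. If $u$ and $v$ have norm at most $s<\rho$ in $L^1(0,x)$, then
\begin{equation}
|F[u](x)|\le g(s),\qquad |F[u](x)-F[v](x)|\le g'(s)\,\|u-v\|_{L^1(0,x)}.
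\label{eq:Fbounds}
\end{equation}

Let $K$ be the backstepping operator of~\cite{K1}, a series of the form \eqref{eq:F}, and let $K_N$ be its partial sum of order $N$. The following facts are used only for comparison, in Proposition~\ref{prop:size}(b) and Section~\ref{sec:limits}.

\begin{proposition}[Truncated feedback, imported from \cite{K1} and {\cite[Theorem~1]{PartI}}]\label{prop:imported}
Under Assumption~\ref{ass:f} there are $A_K,C_K>0$ such that the $n$th term of $K[u]$ is bounded by $A_KC_K^{n-1}\|u\|_\infty^n$. Along small solutions, $w=u-K[u]$ satisfies $w_t=w_x$. For $0<r_0<\min(\rho_f,1/C_K)$ put
\[
l=A_K\sum_{n\ge2}n(C_Kr_0)^{n-1},\qquad \eps_N=A_K\sum_{n>N}C_K^{n-1}r_0^n.
\]
Suppose that $l<1$, $\eps_N<r_0(1-l)$ and $\|u_0\|_\infty<r_0(1-l)/(1+l)$. Then the loop $U=K_N[u](1)$ with $t_0=0$ has a unique solution. It obeys a class-$\mathcal{KL}$ estimate and
\[
\|u(t)\|_\infty\le\frac{\max\{(1+l)\|u_0\|_\infty,\ \eps_N\}}{1-l}\le r_0\quad(t\ge0),
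\qquad \|u(t)\|_\infty\le\frac{\eps_N}{1-l}\quad(t\ge1).
\]
\end{proposition}

\subsection{Solutions and null-controllable sets}
It is convenient to regard the initial state as a \emph{past input}, by setting $U(\theta)=u_0(1+\theta-t_0)$ for $t_0-1\le\theta<t_0$. The transport equation with a bounded source $\phi$ then has the solution
\begin{equation}
u(x,t)=U(t+x-1)+\int_{\max(t_0,\,t+x-1)}^t\phi(x+t-\tau,\tau)\,d\tau.
\label{eq:mild}
\end{equation}
A \emph{mild solution} of \eqref{eq:plant} satisfies \eqref{eq:mild} for every $t$ and almost every $x$, with $\phi(\cdot,\tau)=F[u(\tau)]$. On compact time intervals we require that $u$ and $U$ be bounded and that $\sup_t\|u(t)\|_1<\rho$. Mild solutions are continuous in $L^1$, and can be restarted and concatenated. Two of them with the same initial state satisfy
\begin{equation}
\|u(t)-\tilde u(t)\|_1\le\int_{t_0}^t\bigl(|U-\tilde U|+\|F[u]-F[\tilde u]\|_\infty\bigr)\,d\tau.
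\label{eq:L1diff}
\end{equation}

\begin{definition}[Null-controllable sets]\label{def:N}
For $M>0$ and $0<R<\rho$, the set $\Ncal(M,R)$ consists of all $u_0$ with $\|u_0\|_\infty\le M$ for which there is a mild solution $(\bar u,\bar U)$ on $[0,1]$ with
\[
\bar u(0)=u_0,\qquad \bar u(1)=0,\qquad \sup_t\|\bar u(t)\|_1\le R.
\]
We extend $\bar u$ and $\bar U$ by zero for $t>1$.
\end{definition}

The pair $(\bar u,\bar U)$ is unique by Lemma~\ref{lem:predictor} below. For small data it is therefore the closed-loop solution under the exact linearizer. The union of the sets $\Ncal(M,R)$ is the set of all states that can be steered to zero in time one. No shorter time works for all small states, since the input does not affect the region $x+t<1$.

\begin{proposition}[Size of the null-controllable sets]\label{prop:size}
Let Assumption~\ref{ass:f} hold.
\begin{enumerate}[label=(\alph*)]
\item If $\|u_0\|_\infty\le M$ and $\|u_0\|_1\le R-g(R)/2$, then $u_0\in\Ncal(M,R)$. Every $\Ncal(M,R)$ is thus a sup-norm neighborhood of zero. With $R=\rho_f/(1+D_f)$, it contains all $u_0$ with $\|u_0\|_\infty\le M$ and $\|u_0\|_1\le\rho_f/(2+2D_f)$.
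\item Every initial state admitted in Proposition~\ref{prop:imported} belongs to $\Ncal(r_0,r_0)$.
\item Suppose that $\rho=\infty$ and that $|F[u](x)-F[v](x)|\le L_F\|u-v\|_{L^1(0,x)}$ for all real $u,v$ and some $L_F>0$. Then for each $M$ there is $R$ with $\Ncal(M,R)=\{\|u_0\|_\infty\le M\}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:size}.

\section{Main result}\label{sec:main}

\begin{theorem}[Finite-time stability under periodic feedback of order two]\label{thm:main}
Let Assumption~\ref{ass:f} hold. Fix $M>0$, $R\in(0,\rho)$ and $\eps\in(0,1)$. There exist $T\in(1,1+\eps)$, constants $r,\Gamma>0$, and $T$-periodic kernels $q_1,q_2$ satisfying \eqref{eq:gain}, with the following property. For every $t_0\in\R$ and every $u_0\in\Ncal(M,R)$, the closed loop \eqref{eq:plant}--\eqref{eq:feedback} has a unique mild solution on $[t_0,\infty)$, and:
\begin{enumerate}[label=(\roman*)]
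\item \emph{(Uniform stability.)} $\|u(t)\|_\infty\le\Gamma\|u_0\|_\infty$ for all $t\ge t_0$.
\item \emph{(Finite-time extinction.)}
\[
u(t)=0\qquad\text{for all }t\ge t_0+4+\eps.
\]
If $t_0\in T\Z$ and $\|u_0\|_\infty\le r$, then $u(t)=0$ already for $t\ge t_0+T$.
\item \emph{(Recovery of the exact trajectory.)} $\|u(t)-\bar u(t-t_0)\|_1\le\eps$ for all $t\ge t_0$. In particular, $\|u(t)\|_1\le\eps$ for $t\ge t_0+1$.
\item \emph{(Control magnitude.)} $|U(t)|\le|\bar U(t-t_0)|+\eps$ for almost every $t\ge t_0+\eps$. If $t_0\in T\Z$, this holds for almost every $t\ge t_0$.
\end{enumerate}
\end{theorem}

Statements (i) and (ii) give a sup-norm $\mathcal{KL}$ estimate with $\beta(s,t)=\Gamma e^{5-t}s$, uniformly in the initial time. By Proposition~\ref{prop:size}, the region of attraction can contain the ball of~\cite{PartI}, states of arbitrarily large sup-norm, and, in case (c), any prescribed ball. By (iv), a loop closed at the start of a period needs essentially no more control amplitude than the exact null control.

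The theorem is an existence result for an exactly known plant. The kernels use infinitely many slots in each period, and they are not uniformly bounded pointwise. The constant $\Gamma$ may be large, and the bound at time $t_0+1$ is in $L^1$. For small data and short times, the explicit sup-norm bounds of Proposition~\ref{prop:imported} can therefore be better.

Each period $[0,T)$, with $T=1+\delta$, has a short \emph{writing phase} $[0,\delta)$ and a \emph{reading phase} $[\delta,T)$ of length one. The writing phase stores a countable family of monomials of the state in the domain. If the state was small, a linear functional of this record is an exact null control throughout the reading phase. A second term steers large states into the small ball. It is driven by the difference between the measured state and the state predicted from the record, so it vanishes identically once the record is exact.

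From now on we fix $R<R_1<R_2<\rho$ and put $B=\max\{1,g(R_2)\}$ and $a=\eps/2$. Through Section~\ref{sec:proof}, \emph{the letter $C$ denotes constants that depend only on the plant and on $M,R,R_1,R_2,\eps$}.

\section{The exact linearizer as a predictor}\label{sec:predictor}

The series $K$ may diverge on $\Ncal(M,R)$, so we represent the exact feedback in another way. We also need to recover it approximately from finitely many measurements. This rests on a compactness property of $F$.

\begin{lemma}[Weak continuity of $F$]\label{lem:weak}
Let $\mathcal S=\{\|v\|_\infty\le M',\ \|v\|_1\le s\}$ with $M'<\infty$ and $s<\rho$. If $v_k,v_k'\in\mathcal S$ and $v_k-v_k'\to0$ weak-$*$, then $F[v_k](x)-F[v_k'](x)\to0$ for every $x$. The set $F[\mathcal S]$ is compact in $L^1(0,1)$.
\end{lemma}

\begin{proof}
If $v_k\to v$ weak-$*$ in $\mathcal S$, then $v_k^{\otimes n}\to v^{\otimes n}$ weak-$*$, because sums of product functions are dense in $L^1([0,1]^n)$. The series \eqref{eq:F} is dominated by $\sum g_ns^n$. Hence $F[v_k]\to F[v]$ pointwise and boundedly, and so in $L^1$. Both claims follow, since $\mathcal S$ is weak-$*$ sequentially compact.
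\end{proof}

For $d\ge1$, let $\pi_jv$ be the mean of $v$ over $[(j-1)/d,j/d]$. Let $\Pi_dv$ be the step function with values $\pi_1v,\dots,\pi_dv$. We identify vectors in $\R^d$ with such step functions.

\begin{lemma}[Predictor feedback]\label{lem:predictor}
There is a map $\kappa:L^1(0,1)\to\R$ with
\begin{equation}
|\kappa(v)|\le\min\{B,\,C\|v\|_1^2\},\qquad|\kappa(v)-\kappa(v')|\le C\|v-v'\|_1,
\label{eq:kappa}
\end{equation}
and with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For $u_0\in\Ncal(M,R)$, the pair $(\bar u,\bar U)$ is unique, and $\bar U(t)=\kappa(\bar u(t))$ for almost every $t\ge0$.
\item $\kappa(\Pi_d\bar u(t))-\kappa(\bar u(t))\to0$ as $d\to\infty$, uniformly in $u_0\in\Ncal(M,R)$ and $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,R_1]$ and to $0$ on $[R_2,\infty)$. Put $\hat F[v](x)=\chi(\|v\|_{L^1(0,x)})F[v](x)$, read as zero where $\chi$ vanishes and for $x<0$. By \eqref{eq:Fbounds}, $\hat F[\cdot](x)$ satisfies the bounds \eqref{eq:kappa}, uniformly in $x$. Let $(S_\tau v)(x)=v(x+\tau)$ for $x+\tau\le1$, and zero otherwise. The equation
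\begin{equation}
p(s,\tau)=v(s)+\int_0^\tau\hat F[S_{\tau'}p(\tau')](s-\tau')\,d\tau',\qquad s,\tau\in[0,1],
\label{eq:pred}
\end{equation}
is a globally Lipschitz differential equation in $L^1(0,1)$. Define
\[
\kappa(v)=-\int_0^1\hat F[S_\tau p(\tau)](1-\tau)\,d\tau.
\]
Gronwall's inequality gives \eqref{eq:kappa}.

(a) Let $v=\bar u(t)$. The value $F[u](x)$ depends only on $u|_{(0,x)}$. Uniqueness in \eqref{eq:pred} therefore gives $S_\tau p(\tau)=\bar u(t+\tau)\mathbf 1_{(0,1-\tau)}$. For $t<1$ it follows that
\[
\kappa(\bar u(t))=-\int_t^1F[\bar u(\tau)](1+t-\tau)\,d\tau.
\]
By \eqref{eq:mild} and $\bar u(1)=0$, the right side equals $\bar U(t)$ almost everywhere. For $t>1$ both $\kappa(\bar u(t))$ and $\bar U(t)$ vanish. Uniqueness follows from \eqref{eq:L1diff}, \eqref{eq:kappa} and Gronwall's inequality.

(b) By (a) and \eqref{eq:mild}, all the states $\bar u(t)$ are bounded by $M+2B$. Let $(v_d)$ be any sequence of such states, and let $p_d=v_d+D_d$ solve \eqref{eq:pred} with datum $v_d$. Then $\|S_\tau p_d(\tau)\|_1\le R$. The functions $e_d=\Pi_dv_d-v_d$ tend to zero weak-$*$, because $\int\varphi e_d=\int(\Pi_d\varphi-\varphi)v_d$.

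Each $D_d(\tau)$ is an integral of translates of elements of one compact subset of $L^1$, by Lemma~\ref{lem:weak}. Hence $\eta_d:=\sup_\tau\|(I-\Pi_d)D_d(\tau)\|_1\to0$. Since $p_d+e_d=\Pi_dp_d+(I-\Pi_d)D_d$,
\[
\|S_\tau(p_d(\tau)+e_d)\|_1\le R+(M+3B)/d+\eta_d\le R_1
\]
for large $d$. The cutoff is thus inactive at both $p_d$ and $p_d+e_d$. By Lemma~\ref{lem:weak},
\[
\psi_d(x,\tau):=F[S_\tau(p_d(\tau)+e_d)](x)-F[S_\tau p_d(\tau)](x)
\]
tends to zero boundedly at every point. The function $p_d+e_d$ solves \eqref{eq:pred} with datum $\Pi_dv_d$, up to an $L^1$ error of at most $\iint|\psi_d|$. Gronwall's inequality gives
\[
|\kappa(\Pi_dv_d)-\kappa(v_d)|\le C\iint|\psi_d|+\int_0^1|\psi_d(1-\tau,\tau)|\,d\tau\to0.\qedhere
\]
\end{proof}

\section{Design constants}\label{sec:constants}

The order of the choices matters, so we list them here.

\emph{The small radius.} Fix $r>0$ with
\begin{equation}
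8r\le a,\qquad 5r\le R,\qquad r<R_2-R_1,\qquad g(5r)\le r,\qquad 4g'(5r)\le1.
\label{eq:r}
\end{equation}
Finitely many further conditions of the form $Cr\le1$ appear below. They involve none of the later choices.

\emph{The polynomial.} Choose $d$ so that the difference in Lemma~\ref{lem:predictor}(b) is at most $r$ in modulus. Put $Y=dR_2+1$. For a multi-index $\omega=(j_1,\dots,j_n)\in\{1,\dots,d\}^n$, write $|\omega|=n$ and $y_\omega=y_{j_1}\cdots y_{j_n}$. Since $\kappa(0)=0$, the Weierstrass theorem gives $n_0\ge2$ and a polynomial
\begin{equation}
P(y)=\sum_{1\le|\omega|\le n_0}p_\omega y_\omega,\qquad|P-\kappa|\le r^2\ \text{ on }[-Y,Y]^d.
\label{eq:P}
\end{equation}
Put $\sigma=r^2Y^{-n_0}$ and
\begin{equation}
b_0=1,\qquad b_{n+1}=M+B+2+Yb_n,\qquad H_0=1+Yb_{n_0}\Bigl(1+\sigma^{-1}\sum|p_\omega|\Bigr).
\label{eq:H0}
\end{equation}

\emph{The folding map.} Choose an odd $m\ge3$ so large that $H:=r/\sin(\pi/2m)$ satisfies $H\ge M+H_0+B$. Let
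\[
\zeta(x)=\sin\bigl(m\arcsin(x/H)\bigr)=\sum_{k=1}^m\zeta_k(x/H)^k,\qquad\Theta=\sum_{k=1}^m|\zeta_k|\ge1,\qquad L=\lceil\Theta\rceil.
\]
This rescaled Chebyshev polynomial maps $[-r,r]$ bijectively onto $[-1,1]$, and $|\zeta|\le1$ on $[-H,H]$. It resolves small states and keeps the monomials of large states bounded.

\emph{The period.} Put $T=1+\delta$, where $\delta>0$ satisfies
\begin{equation}
2d\delta\le r,\qquad\delta(\Theta H+3B)\le r,\qquad6\delta g'(R_2)\le1.
\label{eq:delta}
\end{equation}

The times $\tau_i$ of Section~\ref{sec:writing} and the coefficients of Section~\ref{sec:readout} are chosen next. The cycle length $h$ of Section~\ref{sec:reading} is chosen last.

\section{The writing phase}\label{sec:writing}

For a time interval $I\subset[t-1,t]$, define the moving average
\[
A_I(t)=\frac1{|I|}\int_Iu(1+\theta-t,t)\,d\theta.
\]
It is a linear functional of the current state, with a kernel of $L^1$ norm one. By \eqref{eq:mild},
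\begin{equation}
A_I(t)=\frac1{|I|}\int_I\Bigl[U(\theta)+\int_{\max(t_0,\theta)}^t\phi(1+\theta-\tau,\tau)\,d\tau\Bigr]d\theta.
\label{eq:memory}
\end{equation}
Thus $A_I$ recalls the mean input on $I$, up to the drift.

A \emph{letter} is a nondegenerate compact interval $J\subset(0,1]$ with rational endpoints, and $\ell_Jv$ is the mean of $v$ over $J$. A \emph{word} is a finite nonempty sequence $\alpha=(J_1,\dots,J_n)$ of letters. Its monomial is
\[
z_\alpha(v)=\zeta(\ell_{J_1}v)\cdots\zeta(\ell_{J_n}v).
\]
Let $(\alpha_i)_{i\ge1}$ list every word exactly $L$ times, and let $(\beta_k)_{k\ge1}$ list every word infinitely often.

\emph{Blocks.} Take times $\delta/2\ge\tau_1>\tau_2>\cdots$ tending to zero, with $\tau_i\le\min J$ for every letter $J$ of $\alpha_i$. The $i$th block is $[\tau_{i+1},\tau_i)$. If $\alpha_i=(J_1,\dots,J_n)$, divide the block into $n$ consecutive groups. Divide the $j$th group into consecutive slots $I_{j,1},\dots,I_{j,m+1}$. Write $A_{j,k}=A_{I_{j,k}}$, with $A_{1,0}=a$ and $A_{j,0}=A_{j-1,m+1}$ for $j>1$. Apply
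\begin{equation}
U=H^{-1}A_{j,k-1}\,A_{J_j-1}\ \text{ on }I_{j,k}\ \ (k\le m),\qquad
U=\sum_{k=1}^m\zeta_kA_{j,k}\ \text{ on }I_{j,m+1}.
\label{eq:block}
\end{equation}
Here $J_j-1$ is the translate of $J_j$, so $A_{J_j-1}$ follows the part of the state that occupied $J_j$ at time zero. Denote the last slot of block $i$ by $O_i$.

\emph{Copies.} The slots $E_k=[\delta(1-2^{-k}),\delta(1-2^{-k-1}))$, $k\ge1$, tile $[\delta/2,\delta)$. Apply
\begin{equation}
U=\frac1L\sum_{i:\ \alpha_i=\beta_k}A_{O_i}\quad\text{on }E_k,
\label{eq:copy}
\end{equation}
and $U=0$ on the rest of $[0,\delta)$. We call $Z_k(t)=A_{E_k}(t)$ the $k$th \emph{register}. It is available for $\delta\le t<t_k^{\rm out}:=1+\inf E_k$, and $t_k^{\rm out}\uparrow T$.

The blocks accumulate at $0$ so that each letter is read before it leaves the domain. The copies accumulate at $\delta$ so that every monomial remains available until time $T$. The average in \eqref{eq:copy} dilutes the one block that an arbitrary initial time may interrupt.

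We first study this law with a prescribed source. Fix an initial time $t_1\in[0,\delta)$ and an initial state with $\mu:=\|u(t_1)\|_\infty\le H$. For a source $\phi$, formulas \eqref{eq:memory}--\eqref{eq:copy} determine the input $U^\phi$ on $[t_1,\delta)$. Indeed, each block is a finite recursion that reads no other block.

\begin{lemma}[Writing with a prescribed source]\label{lem:write}
The times $\tau_i$ can be chosen, independently of the initial data, so that
\begin{equation}
\sup|U^\phi-U^\psi|\le2\delta\sup|\phi-\psi|\qquad\text{whenever }|\phi|,|\psi|\le B.
\label{eq:writeLip}
\end{equation}
For the zero source, $|U^0|\le\Theta\mu$ on $[t_1,\delta)$, and $|U^0|\le1+2\mu$ on the slots $E_k$. If $t_1=0$ and $u(0)=v$, then $|U^0|\le a$, and $U^0=a\,z_{\beta_k}(v)$ on $E_k$.
\end{lemma}

\begin{proof}
Consider block $i$. Suppose that $\Xi\ge H$ bounds both inputs, and $\Delta$ bounds their difference, on its first few slots. The averages read in the next slot are bounded by $\Xi+B$ and differ by at most $\Delta+\tau_i\sup|\phi-\psi|$. After that slot we may therefore replace $\Xi$ and $\Delta$ by
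\[
\Theta(\Xi+B)^2\qquad\text{and}\qquad2\Theta(\Xi+B)\bigl(\Delta+\tau_i\sup|\phi-\psi|\bigr).
\]
Start from $\Xi=H$ and $\Delta=0$. On the whole block this gives $|U^\phi-U^\psi|\le G_i\tau_i\sup|\phi-\psi|$, where $G_i$ depends only on $m,\Theta,H,B$ and the length of $\alpha_i$. Choose $\tau_i\le\delta/G_i$. The drift in \eqref{eq:copy} adds at most $\delta\sup|\phi-\psi|$, which proves \eqref{eq:writeLip}.

Now let $\phi=0$. Each $x_j=A_{J_j-1}$ is constant in time, with $|x_j|\le\mu\le H$. In a block that starts at or after $t_1$,
\begin{equation}
U^0=a\,(x_j/H)^k\prod_{j'<j}\zeta(x_{j'})\ \text{ on }I_{j,k}\ \ (k\le m),\qquad
U^0=a\prod_{j'\le j}\zeta(x_{j'})\ \text{ on }I_{j,m+1}.
\label{eq:ideal}
\end{equation}
These values are at most $\min\{a,\Theta\mu\}$ in modulus. This gives the claims for $t_1=0$.

If $t_1>0$, at most one block contains $t_1$. In the group that contains $t_1$, the input, past input included, is bounded by $\mu$ on the first $m$ slots and by $\Theta\mu$ on the last. Later groups multiply this result by factors $(x_j/H)^k$ or $\zeta(x_j)$, of modulus at most one. Blocks that end before $t_1$ hold past input, which is bounded by $\mu$. Hence \eqref{eq:copy} is bounded by $\Theta\mu$, and also by $\max\{a,\mu\}+\Theta\mu/L\le1+2\mu$.
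\end{proof}

\section{Exact linear readout}\label{sec:readout}

The drift changes the registers, so they do not hold the monomials exactly. We do not correct this error. We show that it is small in a Banach algebra spanned by the monomials, so that the perturbed registers still span the algebra.

Let $\Bcal_r=\{\|v\|_\infty\le r\}$. Let $\Acal$ be the space of functions on $\Bcal_r$ of the form $\sum_\alpha c_\alpha z_\alpha$ with $\sum|c_\alpha|<\infty$. Its norm is the infimum of $\sum|c_\alpha|$ over all representations. It is a quotient of $\ell^1$ by a closed subspace, and products of monomials are monomials. Hence $\Acal$ is a separable commutative Banach algebra, and $\|z_\alpha\|_\Acal\le1$. Evaluation at a point of $\Bcal_r$ is a homomorphism of norm at most one.

\begin{lemma}[Volterra terms belong to $\Acal$]\label{lem:algebra}
For $n\ge1$ and $\varphi\in L^1([0,1]^n)$, the function $v\mapsto\int\varphi\,v^{\otimes n}$ belongs to $\Acal$ and has norm at most $(2r)^n\|\varphi\|_1$.
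\end{lemma}

\begin{proof}
For $|x|\le r$ we have $x=H\sin(m^{-1}\arcsin\zeta(x))$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Hence
\[
\|\ell_J\|_\Acal\le H\sinh(\pi/2m)\le2H\sin(\pi/2m)=2r.
\]
Taking products proves the bound for step functions $\varphi$ on nonoverlapping boxes $J_1\times\dots\times J_n$. These functions are dense in $L^1$.
\end{proof}

The next lemma constructs the solutions that the feedback will reproduce. They follow the writing law, and then receive the input that removes both the original state and the record.

\begin{lemma}[Reference solutions]\label{lem:reference}
For each $v\in\Bcal_r$ there is a mild solution $(u^v,U^v)$ on $[0,T]$ that obeys the writing law on $[0,\delta)$, with $u^v(0)=v$ and $u^v(T)=0$. Regarded as functions of $v$, these solutions have the following properties.
\begin{enumerate}[label=(\alph*)]
\item Their registers are $r$-Lipschitz maps $\mathbf Z_k:[\delta,t_k^{\rm out})\to\Acal$, and $\|\mathbf Z_k(t)-a\,z_{\beta_k}\|_\Acal\le a/4$.
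\item $U^v(t)$ and $\pi_ju^v(t)$ are continuous maps from $[\delta,T)$ to $\Acal$. Their norms are at most $Cr^2$ and $5r$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
We solve for the source as an $\Acal$-valued function. Let $\mathcal X$ be the Banach space of bounded Borel maps $x\mapsto\phi(x,\cdot)$ from $[0,1]$ to $C([0,T];\Acal)$, with the supremum norm. Integrals are Bochner integrals.

For $\|\phi\|\le r$, define $U^\phi$ on $[0,\delta)$ by \eqref{eq:memory}--\eqref{eq:copy}, with initial time zero. The past input enters only through the elements $\ell_J\in\Acal$, of norm at most $2r\le H$. The proof of \eqref{eq:writeLip} used only the triangle inequality and the bound for a product. It therefore holds in $\Acal$. Together with \eqref{eq:ideal}, it gives $\|U^\phi\|_\Acal\le a+2\delta r\le2$ on $[0,\delta)$. On $[\delta,T]$ put
\begin{equation}
U^\phi(t)=-\int_t^T\phi(1+t-\tau,\tau)\,d\tau=-\int_{t-\delta}^1\phi(x,1+t-x)\,dx.
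\label{eq:nullcontrol}
\end{equation}
Formula \eqref{eq:mild} gives $u^\phi(t)=S_tv+e^\phi(t)$, where $e^\phi$ is $\Acal$-valued and
\[
\|e^\phi(x,t)\|_\Acal\le3,\qquad\int_0^1\|e^\phi(x,t)\|_\Acal\,dx\le2\delta+2r\le3r,\qquad\|e^\phi-e^\psi\|_\Acal\le2\|\phi-\psi\|.
\]

\emph{Self-map.} Expand $\int\varphi\,u^\phi(t)^{\otimes n}$ into its $2^n$ terms. In each term, integrate first over the variables that carry $v$, using Lemma~\ref{lem:algebra}. This gives an element of $\Acal$ with
\begin{equation}
\Bigl\|\int\varphi\,u^\phi(t)^{\otimes n}\Bigr\|_\Acal\le\min\bigl\{5^n\|\varphi\|_1,\ (5r)^n\|\varphi\|_\infty\bigr\}.
\label{eq:tensor}
\end{equation}
This element is continuous in $t$. For $n=1$, this follows from \eqref{eq:mild} and the continuity of translations of $\varphi$ in $L^1$. It extends to product functions $\varphi$, and then to all $\varphi$ by density and the first bound in \eqref{eq:tensor}. The map $x\mapsto\tilde f_n(x,\cdot)$ is Borel into $L^1$. Hence the $n$th term of $F[u^\phi]$ lies in $\mathcal X$, and its norm is at most $g_n(5r)^n$. Therefore $\|F[u^\phi]\|\le g(5r)\le r$.

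\emph{Contraction.} Telescoping the products in the same expansion gives
\[
\|F[u^\phi]-F[u^\psi]\|\le2g'(5r)\|\phi-\psi\|\le\tfrac12\|\phi-\psi\|.
\]
Let $\phi$ be the fixed point. Evaluation at $v$ gives a mild solution with $\|u^v(t)\|_1\le5r$ that obeys the writing law. By \eqref{eq:mild} and \eqref{eq:nullcontrol}, $u^v(T)=0$.

\emph{Estimates.} By \eqref{eq:memory}, the registers are $r$-Lipschitz. With \eqref{eq:writeLip} and \eqref{eq:ideal} it also gives $\|\mathbf Z_k(t)-az_{\beta_k}\|_\Acal\le2\delta r+r\le a/4$. The last expression in \eqref{eq:nullcontrol} is continuous by dominated convergence, and its norm is at most $g(5r)\le Cr^2$. Continuity of $\pi_ju^v(t)$ is the case $n=1$ above. In this mean, $S_tv$ contributes at most $2r$ and the writing input at most $2d\delta\le r$. The later input and the drift contribute at most $r$ each.
\end{proof}

We now express these inputs and measurements as linear combinations of the registers that are still in the domain.

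\begin{lemma}[Readout]\label{lem:readout}
Let $\Phi:[\delta,T)\to\Acal$ be continuous, with $\|\Phi(t)\|_\Acal\le\gamma$. There is a continuous map $c:[\delta,T)\to\ell^1$ with
\[
\sum_kc_k(t)\mathbf Z_k(t)=\Phi(t),\qquad\|c(t)\|_{\ell^1}\le8\gamma/a,\qquad c_k(t)=0\ \text{ for }t\ge t_k^{\rm out}.
\]
\end{lemma}

\begin{proof}
We may assume $\gamma>0$. Fix $t'\in[\delta,T)$. Choose a finite sum $\sum c_\alpha z_\alpha$ within $\gamma/8$ of $\Phi(t')$, with $\sum|c_\alpha|\le2\gamma$. For each of its words $\alpha$, choose $k$ with $\beta_k=\alpha$ and $t_k^{\rm out}>t'$, and replace $z_\alpha$ by $\mathbf Z_k(t)/a$. For $t$ near $t'$ these registers are available. By Lemma~\ref{lem:reference}(a), the replacement changes the sum by at most $\gamma/2$. The new sum is thus within $3\gamma/4$ of $\Phi(t)$ on a neighborhood of $t'$.

A locally finite partition of unity joins these constant coefficient vectors into a continuous map. It has norm at most $2\gamma/a$ and uses only available registers. The remainder is continuous and bounded by $3\gamma/4$. Repeat the construction on the remainder and sum the geometric series.
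\end{proof}

Apply Lemma~\ref{lem:readout} to the $d+1$ maps of Lemma~\ref{lem:reference}(b). This gives coefficients $c_0,\dots,c_d$ and linear functionals of the current state,
\begin{equation}
\Lambda_j(t)=\sum_kc_{jk}(t)Z_k(t),\qquad\|c_0(t)\|_{\ell^1}\le Cr^2,\qquad\|c_j(t)\|_{\ell^1}\le Cr\quad(1\le j\le d).
\label{eq:Lambda}
\end{equation}
They are defined for every bounded state. Along each reference solution,
\begin{equation}
\Lambda_0(t)=U^v(t),\qquad\Lambda_j(t)=\pi_ju^v(t)\quad(1\le j\le d),\qquad\delta\le t<T.
\label{eq:exact}
\end{equation}

\section{The reading phase}\label{sec:reading}

The functional $\Lambda_0$ handles small states whose record is complete. For all other states we add a term driven by
\[
y_j(t)=\pi_ju(t)-\Lambda_j(t),\qquad1\le j\le d.
\]
On $[\delta,T)$ apply
\begin{equation}
U=\Lambda_0+V,
\label{eq:reading}
\end{equation}
with $V=0$ on $[1,T)$. Divide $[\delta,1)$ into equal \emph{cycles} of length $h\le\delta$. Each cycle begins with \emph{work slots} $I_\omega$, one for each multi-index with $1\le|\omega|<n_0$. They are ordered by increasing $|\omega|$ and have total length $\delta h$. The rest of the cycle is its \emph{output slot}. Put $W_\emptyset=\sigma$ and $W_\omega=A_{I_\omega}-\Lambda_0$, and let $\omega j$ denote $\omega$ followed by $j$. Define
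\begin{equation}
V=W_\omega\,y_j\ \text{ on }I_{\omega j},\qquad
V=\sigma^{-1}\sum_{0\le|\omega|<n_0}\ \sum_{j=1}^dp_{\omega j}W_\omega\,y_j\ \text{ on the output slot}.
\label{eq:V}
\end{equation}

Extend the law $T$-periodically. Each of \eqref{eq:block}, \eqref{eq:copy} and \eqref{eq:reading} is a sum of linear functionals of $u(t)$ and products of two such functionals. The sums of the absolute coefficients, and the $L^1$ norms of the kernels, are bounded in $t$. Symmetrizing the quadratic part therefore gives \eqref{eq:feedback} with \eqref{eq:gain}.

Every term of $V$ contains a factor $y_j$. By \eqref{eq:exact}, $y=0$ and $\Lambda_0=U^v$ along a reference solution. Hence, for every choice of $h$,
\begin{equation}
(u^v,U^v)\text{ is a closed-loop solution on }[0,T]\text{ for each }v\in\Bcal_r.
\label{eq:silent}
\end{equation}

\section{Closed-loop well-posedness}\label{sec:wellposed}

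The writing phase has infinitely many slots, so we solve it by a single contraction.

\begin{lemma}[Well-posedness of the writing phase]\label{lem:wpwrite}
Let $t_1\in[0,\delta)$, $\mu=\|u(t_1)\|_\infty\le H$ and $\|u(t_1)\|_1\le R_1$. The closed loop has a unique mild solution on $[t_1,\delta]$. Both $|U|$ and $\|u\|_\infty$ are at most $2\Theta\mu$. On the slots $E_k$, $|U|\le2+2\mu$. If $t_1=0$, then $|U|\le\eps$ throughout the phase.
\end{lemma}

\begin{proof}
For $|\phi|\le B$, let $u^\phi$ be given by \eqref{eq:mild} with input $U^\phi$. Lemma~\ref{lem:write}, \eqref{eq:r} and \eqref{eq:delta} give
\[
\|u^\phi(t)\|_1\le R_1+\delta(\Theta H+3B)<R_2,\qquad\|u^\phi(t)-u^\psi(t)\|_\infty\le3\delta\sup|\phi-\psi|.
\]
So $\phi\mapsto F[u^\phi]$ maps $\{|\phi|\le B\}$ to itself, with Lipschitz constant at most $3\delta g'(R_2)\le1/2$. The same holds on initial subintervals. Any mild solution thus agrees with the fixed point while its $L^1$ norm is at most $R_2$. By continuity, it agrees on the whole phase.

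At the fixed point, $3\delta\sup|\phi|\le\frac12\sup_t\|u(t)\|_\infty$. Both $|U|$ and $\|u\|_\infty$ are at most $\Theta\mu+3\delta\sup|\phi|$, and hence at most $2\Theta\mu$. The other bounds follow from Lemma~\ref{lem:write} and $|U-U^0|\le2\delta B\le r$.
\end{proof}

The next lemma joins the phases. Its main point is that the constant in \eqref{eq:smallreadout} does not depend on the large design constants.

\begin{lemma}[A priori bounds and continuation]\label{lem:apriori}
Let $t_0\in\R$, $\|u_0\|_\infty\le M$ and $\|u_0\|_1\le R$. The closed loop has a unique mild solution, which can be continued as long as $\|u(t)\|_1\le R_1$. During that time, $|U|\le2\Theta H$ and $\|u\|_\infty\le2\Theta H+B$. In the reading phases, the available registers satisfy $|Z_k|\le2+2M+B$, and
\begin{equation}
|\Lambda_0|\le Cr^2,\qquad|\Lambda_j|\le Cr,\qquad|y_j|\le Y\quad(1\le j\le d),\qquad|W_\omega|\le b_{|\omega|}.
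\label{eq:smallreadout}
\end{equation}
\end{lemma}

\begin{proof}
We proceed phase by phase, and check that the state is bounded by $H$ whenever a writing phase is entered. At $t_0$ it is bounded by $M\le H$. Lemma~\ref{lem:wpwrite} covers the writing phases.

Consider a reading phase. The input on the preceding slots $E_k$ is past input, or comes from a writing phase interrupted at $t_0$, or comes from a complete writing phase. It is bounded by $M$, $2+2M$ or $\eps$, respectively. Formula \eqref{eq:memory} gives the bound on $Z_k$, and \eqref{eq:Lambda} gives the bounds on $\Lambda_0,\dots,\Lambda_d$. We take $r$ so small that these $d+1$ bounds are at most one. Then $|y_j|\le Y$. If $|W_\omega|\le b_n$, then
\[
|W_{\omega j}|\le\max\{M,\,1+Yb_n\}+B+1\le b_{n+1}.
\]
This proves \eqref{eq:smallreadout}, and $|U|\le H_0$ follows from \eqref{eq:H0}. The reading phase has length one. The state at its end therefore involves only its own inputs, past input and drift, and is bounded by $M+H_0+B\le H$.

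It remains to solve the reading phase, which has finitely many slots. On each slot the feedback is a polynomial in the $\pi_ju$, the $\Lambda_j$, and averages over earlier slots. On a subinterval of length $\Delta$, these quantities depend on $(U,\phi)$ with sup-norm Lipschitz constant $O(\Delta)$, by \eqref{eq:mild} and \eqref{eq:memory}. By \eqref{eq:Fbounds}, the same is true of $F[u]$ while $\|u\|_1\le R_2$. For small $\Delta$, the closed-loop equations for $(U,\phi)$ are thus a contraction on a suitable ball. If $\|u\|_1\le R_1$ at the left endpoint, the admissible $\Delta$ depends only on the design and on the bound for $\|u\|_\infty$. This gives existence, uniqueness and continuation.
\end{proof}

We can now choose $h$ so that each cycle evaluates the polynomial $P$.

\begin{lemma}[Accuracy of the cycles]\label{lem:cycles}
If $h$ is small enough, then for all solutions of Lemma~\ref{lem:apriori}, and in every cycle that starts at or after $t_0$,
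\[
|U|\le Cr^2\ \text{ on the work slots},\qquad|U-\kappa(y)|\le Cr^2\ \text{ on the output slot}.
\]
\end{lemma}

\begin{proof}
Here $o(1)$ refers to $h\to0$ with all other choices fixed, uniformly over solutions and cycles. The bounds of Lemma~\ref{lem:apriori} do not depend on $h$. By \eqref{eq:mild}, $\pi_ju(t)$ is Lipschitz in $t$ with constant $2d(2\Theta H+B)+B$. On $[\delta,1]$ all registers are available, bounded and $B$-Lipschitz, and the maps $c_j$ are uniformly continuous. Hence $y$ and $\Lambda_0$ vary by $o(1)$ within a cycle.

By \eqref{eq:memory} and \eqref{eq:reading}, $W_\omega$ equals the mean of $V$ over $I_\omega$, up to $o(1)$. Induction on $|\omega|$ in \eqref{eq:V} gives $W_\omega=\sigma y_\omega+o(1)$. Thus $V=\sigma y_\omega+o(1)$ on $I_\omega$, and $V=P(y)+o(1)$ on the output slot. Choose $h$ so that these errors are at most $r^2$. The claims follow from $\sigma Y^{n_0}=r^2$, \eqref{eq:P} and \eqref{eq:smallreadout}.
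\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

Let $u_0\in\Ncal(M,R)$, and let $u$ be the solution of Lemma~\ref{lem:apriori}. In this section $\bar u$ and $\bar U$ are evaluated at $t-t_0$.

\subsection*{Step 1: Tracking of the exact trajectory.}
We work on the part of $[t_0,t_0+5]$ before $\|u\|_1$ first reaches $R_1$. Call a time \emph{regular} if it lies in the output slot of a cycle that starts at or after $t_0$. By \eqref{eq:smallreadout}, $\|y-\Pi_du\|_1\le Cr$ there. Lemmas~\ref{lem:predictor} and~\ref{lem:cycles} and the choice of $d$ give, at almost every regular time,
\begin{align}
|U-\bar U|&\le|U-\kappa(y)|+|\kappa(y)-\kappa(\Pi_d\bar u)|+|\kappa(\Pi_d\bar u)-\kappa(\bar u)|\notag\\
&\le Cr+C\|u-\bar u\|_1.\label{eq:regular}
\end{align}

The interval $[t_0,t_0+5]$ meets at most six periods. In each, the writing phase, the work slots and the interval $[1,T)$ have total length at most $3\delta$. At most one cycle is interrupted by $t_0$. The times that are not regular thus have measure at most $19\delta$. On them $|U-\bar U|\le2\Theta H+B$, so by \eqref{eq:delta} they contribute at most $38r$ to $\int|U-\bar U|$. Now \eqref{eq:L1diff} and Gronwall's inequality give
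\begin{equation}
\|u(t)-\bar u(t-t_0)\|_1\le Cr.
\label{eq:track}
\end{equation}
Take $r$ so small that the right side is less than $\min\{\eps,R_1-R\}$. Then $\|u\|_1$ never reaches $R_1$. The solution therefore exists and satisfies \eqref{eq:track} on all of $[t_0,t_0+5]$.

\subsection*{Step 2: Entry into the small ball.}
For $t_0+1\le t\le t_0+5$ we have $\bar u=0$. Hence $\|u\|_1\le Cr$ and $\|F[u]\|_\infty\le Cr^2$. In the reading phases of this interval, $\|y\|_1\le Cr$, and so $|\kappa(y)|\le Cr^2$ by \eqref{eq:kappa}.

Let $t_*$ be the first multiple of $T$ with $t_*\ge t_0+2$. Then $[t_*-1,t_*)$ is a complete reading phase inside $[t_0+1,t_0+5]$. By Lemma~\ref{lem:cycles} and \eqref{eq:smallreadout}, $|U|\le Cr^2$ on all of it. Formula \eqref{eq:mild} gives
\[
\|u(t_*)\|_\infty\le Cr^2\le r,
\]
for $r$ small enough.

\subsection*{Step 3: Finite-time extinction.}
Put $v=u(t_*)\in\Bcal_r$. By \eqref{eq:silent}, periodicity and uniqueness, $u(t_*+t)=u^v(t)$ for $0\le t\le T$. Thus $u(t_*+T)=0$, where
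\[
t_*+T<t_0+2+2T=t_0+4+2\delta\le t_0+4+\eps.
\]
Zero is a closed-loop solution, so $u$ extends uniquely by zero. If $t_0\in T\Z$ and $u_0\in\Bcal_r$, the same argument applies with $t_0$ in place of $t_*$. This proves global existence and (ii). With \eqref{eq:track}, it proves (iii).

\subsection*{Step 4: Uniform stability.}
A writing phase multiplies the sup-norm by at most $2\Theta$, by Lemma~\ref{lem:wpwrite}. Consider a reading phase entered at time $t'$, possibly $t'=t_0$. Put $\mu=\|u(t')\|_\infty$ and $\nu(t)=\sup_{[t',t]}\|u\|_1$. By \eqref{eq:memory}, $|Z_k(t)|\le\mu+g'(R_2)\nu(t)$. Also $|\pi_ju(t)|\le d\nu(t)$. The $W_\omega$ are bounded and each term of $V$ contains a factor $y_j$. Hence
\[
|U(t)|+\|F[u(t)]\|_\infty\le\Gamma_1\bigl(\mu+\nu(t)\bigr),
\]
where $\Gamma_1$ depends on the design but not on $t_0$ or $u_0$. It follows that $\nu(t)\le\mu+\Gamma_1\int_{t'}^t(\mu+\nu)$. Gronwall's inequality and \eqref{eq:mild} bound $\|u(t)\|_\infty$ by a fixed multiple of $\mu$. At most twelve phases meet $[t_0,t_0+5]$, and $u=0$ afterwards. This proves (i).

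\subsection*{Step 5: Control magnitude.}
At regular times, $|U-\bar U|\le Cr$ by \eqref{eq:regular} and \eqref{eq:track}. On complete writing phases, $|U|\le\eps$. On the work slots of complete cycles and on the intervals $[1,T)+T\Z$, $|U|\le Cr^2$. For small $r$, the bound in (iv) therefore holds outside a writing phase or cycle interrupted by $t_0$. Such an interval ends by $t_0+\delta$, and there is none if $t_0\in T\Z$. This proves (iv). \qed

\section{Limits of time-invariant truncation}\label{sec:limits}

We show that the conclusions of Theorem~\ref{thm:main} fail for the truncations $K_N$. Consider
\begin{equation}
F[u](x)=G\Bigl(\int_0^xu\Bigr),\qquad G(s)=b\sin^5s,\qquad b>0.
\label{eq:example}
\end{equation}
Here $f_n=G^{(n)}(0)$, so Assumption~\ref{ass:f} holds and $\rho=\infty$. By Proposition~\ref{prop:size}(c), Theorem~\ref{thm:main} applies on every ball.

\begin{theorem}[Obstructions for time-invariant feedback]\label{thm:limits}
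There exist $b,M_0>0$ such that the plant \eqref{eq:example}, with $t_0=0$, has the following properties.
\begin{enumerate}[label=(\roman*)]
\item \emph{(No settling time.)} For every $N\ge2$ and $t>0$, the loop $U=K_N[u](1)$ has arbitrarily small initial states with $u(t)\ne0$.
\item \emph{(Equilibria at high order.)} For infinitely many $N$, this loop has a nonzero equilibrium of sup-norm at most $M_0$.
\item \emph{(Equilibria for every fixed quadratic kernel.)} For every $q\in L^1(T_2(1))$, the loop $U=\int_{T_2(1)}q\,u^{\otimes2}$ has a nonzero equilibrium of sup-norm at most $M_0$.
\end{enumerate}
\end{theorem}

Let $\kappa_n[v]$ be the term of degree $n$ in $K[v](1)$. The following lemma is proved in Appendix~\ref{app:series}.

\begin{lemma}[The linearizing series of the example]\label{lem:series}
For the plant \eqref{eq:example}, $\kappa_n=0$ unless $n\ge5$ is odd. For such $n$, $(-1)^{(n+1)/2}\kappa_n[v]>0$ whenever $v\ge0$ and $v\ne0$. For every bounded real $v$, the sum $\sum\kappa_n[v]\lambda^n$ continues analytically along the real axis. There is $\lambda_0$ such that its radius of convergence is less than one whenever $v\ge\lambda_0$.
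\end{lemma}

So an entire nonlinearity can have a divergent linearizing series. The global convergence statement in \cite[Corollary~1]{K1} assumes one constant $D_f$ for all $\rho_f$, which \eqref{eq:example} does not satisfy.

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(i) Let $n$ be the least odd integer with $n\ge\max\{5,N+1\}$, and let $u_0\equiv\lambda\downarrow0$. Proposition~\ref{prop:imported}, with $r_0=2\|u(t')\|_\infty$, gives $\|u(t)\|_\infty=O(\|u(t')\|_\infty)$ for $t\ge t'$ and small states. It also gives $w(x,t)=\eta(t+x)$ for a function $\eta$, $u=w+O(\|w\|_\infty^2)$, and
\begin{equation}
\eta(t+1)=K_N[u(t)](1)-K[u(t)](1)=-\kappa_n[w(t)]+O(\|w(t)\|_\infty^{n+1}).
\label{eq:eta}
\end{equation}
We claim that $\eta=\lambda^{n^k}(\eta_k+o(1))$ in $L^\infty(k,k+1)$, where $\eta_k$ is bounded and has one strict sign. This holds for $k=0$ with $\eta_0=1$. Suppose it holds for $k$. Then $\|w(t)\|_\infty=O(\lambda^{n^k})$ for $t\ge k$, and \eqref{eq:eta} gives $\eta=O(\lambda^{n^{k+1}})$ on $(k+1,k+2)$. A second use of \eqref{eq:eta} gives the expansion for $k+1$, with
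\[
\eta_{k+1}(t+1)=-\kappa_n\bigl[\eta_k(t+\cdot)\,\mathbf 1_{(0,\,k+1-t)}\bigr],\qquad k<t<k+1.
\]
This function has one strict sign, by Lemma~\ref{lem:series} and because $n$ is odd. Hence, for each $k$, $u(k)\ne0$ when $\lambda$ is small. By uniqueness, $u(t)\ne0$ for all $t\le k$.

(ii) The steady states of the plant are $u_\mu=X'$, where $X''=-G(X)$, $X(0)=0$ and $X'(0)=\mu$. They satisfy $|u_\mu-\mu|\le b$ and $u_{-\mu}=-u_\mu$, and $u_\mu=\mu+O(|\mu|^5)$ as $\mu\to0$. Put $\mu_1=\lambda_0+b$ and
\[
s_N(\mu)=u_\mu(1)-\sum_{n\le N}\kappa_n[u_\mu].
\]
A zero of $s_N$ gives a closed-loop equilibrium. Near $\lambda=0$,
\[
\sum_{N\ge0}s_N(\mu_1)\lambda^N=\frac{u_{\mu_1}(1)-\sum_n\kappa_n[u_{\mu_1}]\lambda^n}{1-\lambda}.
\]
By Lemma~\ref{lem:series}, this series has radius of convergence $\varrho\in(0,1)$ and continues analytically across $\lambda=\varrho$. Pringsheim's theorem \cite[Theorem~IV.6]{FS} states that a power series with nonnegative coefficients and finite radius $\varrho$ is singular at $\varrho$. Therefore $s_N(\mu_1)<0$ for infinitely many $N$. Since $s_N(\mu)>0$ for small $\mu>0$, each of these $s_N$ has a zero in $(0,\mu_1)$.

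(iii) Let $X''=-\sin^5X$, $X(0)=0$, $X'(0)=1/2$. The energy $1/8$ is below $\int_0^\pi\sin^5=16/15$, so $X'(x_0)=0$ for some $x_0>0$. Choose $b=x_0^2$ and $\mu_2=x_0/2$. Rescaling gives $u_{\mu_2}(1)=0$. The continuous function $u_\mu(1)-|\int q\,u_\mu^{\otimes2}|$ is positive for small $\mu>0$ and nonpositive at $\mu_2$. At a zero of this function, one of $\pm u_\mu$ is an equilibrium. Take $M_0=\max\{\mu_1,\mu_2\}+b$.
\end{proof}

\section{Conclusions}\label{sec:concl}

With a linear term and periodic kernels, a Volterra feedback of order two stabilizes the plant in finite time on any prescribed set $\Ncal(M,R)$. The transport domain supplies the memory needed to form the higher-order terms. Finite order alone therefore forces neither a small basin nor a residual.

We do not know whether some time-invariant feedback of fixed order can achieve the same conclusions. Theorem~\ref{thm:limits} excludes only the truncations and the purely quadratic laws. We have not shown that the settling time $4+\eps$ is optimal, and we have not treated states that need more than one time unit to reach zero. Robustness to errors in the model, the measurements and the clock also remains open.

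\appendix

\section{Proof of Proposition~\ref{prop:size}}\label{app:size}

For a bounded source $\phi$ on $[0,1]^2$, let $u^\phi$ be given by \eqref{eq:mild} with $t_0=0$ and $U(t)=-\int_t^1\phi(1+t-\tau,\tau)\,d\tau$. For $x+t>1$ this gives $u^\phi(x,t)=-\int_t^1\phi(x+t-\tau,\tau)\,d\tau$. Hence $u^\phi(1)=0$ and
\begin{equation}
\|u^\phi(t)\|_1\le\|u_0\|_1+2t(1-t)\sup|\phi|\le\|u_0\|_1+\tfrac12\sup|\phi|.
\label{eq:half}
\end{equation}
Use the norm $\|\phi\|_\gamma=\sup e^{-\gamma(x+t)}|\phi(x,t)|$. Since $x+t$ is constant on characteristics, $|u^\phi-u^\psi|\le e^{\gamma(x+t)}\|\phi-\psi\|_\gamma$. Suppose that $F[\cdot](x)$ has Lipschitz constant $L_F$ for the $L^1(0,x)$ norm on the states involved. Integration in $x$ then gives
\[
\|F[u^\phi]-F[u^\psi]\|_\gamma\le(L_F/\gamma)\|\phi-\psi\|_\gamma,
\]
which is a contraction estimate for $\gamma=2L_F$.

(a) By \eqref{eq:half}, $\phi\mapsto F[u^\phi]$ preserves $\{|\phi|\le g(R)\}$, and $\|u^\phi\|_1\le R$ there. Take $L_F=1+g'(R)$. The fixed point gives the required solution. For small $s$ we have $s-g(s)/2>0$ and $\Ncal(M,s)\subset\Ncal(M,R)$, which gives the neighborhood claim. For $R=\rho_f/(1+D_f)$ we have $g(R)\le D_fR^2/(\rho_f-R)=R$.

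(b) For all large $N$, Proposition~\ref{prop:imported} gives solutions $u_N$ bounded by $r_0$, with $u_N(1)\to0$. Their inputs and sources are uniformly bounded. Pass to weak-$*$ limits $U$ and $\phi$ along a subsequence, and define $u$ by \eqref{eq:mild}. Then $u_N(t)\to u(t)$ weak-$*$ for every $t\in[0,1]$. Lemma~\ref{lem:weak} gives $\phi=F[u]$. Finally, $\|u(t)\|_\infty\le r_0$ and $u(1)=0$.

(c) The map is a contraction on the whole space of bounded sources. Its fixed point satisfies $\|\phi\|_\gamma\le2L_FM$. By \eqref{eq:half}, we may take $R=M(1+L_Fe^{4L_F})$. \qed

\section{Proof of Lemma~\ref{lem:series}}\label{app:series}

Let $u(0)=v$, and put $\Psi(s,\tau)=\int_0^{s-\tau}u(x,\tau)\,dx$ for $0\le\tau\le s\le1$. By \eqref{eq:mild},
\begin{equation}
\Psi(s,\tau)=\int_\tau^sv+\int_\tau^s\!\int_0^\tau G(\Psi(s',\tau'))\,d\tau'\,ds'.
\label{eq:Goursat}
\end{equation}
For small $v$, the identities $w_t=w_x$ and $K[u](0)=0$ give $v(x)-K[v](x)=u(0,x)$. Therefore
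\begin{equation}
K[v](1)=-\int_0^1G(\Psi(1,\tau))\,d\tau.
\label{eq:Ktrace}
\end{equation}

\emph{Continuation.} The function $G$ is globally Lipschitz on $\R$, and \eqref{eq:Goursat} is of Volterra type in $\tau$. It has a unique continuous solution for every real datum $\lambda v$, and its linearization is invertible. By the analytic implicit function theorem, the right side of \eqref{eq:Ktrace} is real analytic in $\lambda\in\R$.

\emph{Signs.} Put $\tilde G(s)=b\sinh^5s$, so that $G(\mathrm is)=\mathrm i\tilde G(s)$. Its Taylor coefficients $\tilde G_n$ are positive for odd $n\ge5$ and zero otherwise. Expand the solution $\tilde\Psi$ of \eqref{eq:Goursat}, with $\tilde G$ in place of $G$, in homogeneous terms. Let $\gamma_n[v]$ be the term of degree $n$ in $\int_0^1\tilde G(\tilde\Psi(1,\tau))\,d\tau$. It vanishes unless $n\ge5$ is odd. For these $n$, the substitution $v\mapsto\mathrm iv$ gives $\kappa_n=(-1)^{(n+1)/2}\gamma_n$. All terms of the expansion are nonnegative and monotone on the cone $v\ge0$. On that cone,
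\[
\gamma_n[v]\ge\tilde G_n\int_0^1\Bigl(\int_\tau^1v\Bigr)^nd\tau,
\]
which proves the sign statement.

\emph{Divergence.} Let $v\equiv\lambda>0$ with $b(\lambda/3)^4\ge288$. By Tonelli's theorem, the sum $\tilde\Psi\in[0,\infty]$ of the expansion satisfies its integral equation. Put $a_k=(1-2^{-k})/6$, and let $\nu_k$ be the infimum of $\tilde\Psi$ on $[2/3+a_k,1]\times[a_k,1/3]$. Then $\nu_0\ge\lambda/3$. Restricting the double integral to $[2/3+a_k,2/3+a_{k+1}]\times[a_k,a_{k+1}]$ gives
\[
\nu_{k+1}\ge\frac{b\,4^{-k}}{144}\,\nu_k^5.
\]
By induction, $\nu_k\ge2^k\lambda/3$. Hence $\tilde\Psi(1,\tau)=\infty$ for $1/6\le\tau\le1/3$, and $\sum\gamma_n[\mathbf 1]\lambda^n=\infty$. By monotonicity, the radius of convergence is at most $1/2$ whenever $v\ge\lambda_0:=2\lambda$. \qed

\begin{thebibliography}{99}

\bibitem{AW} D.~Aeyels and J.~L. Willems. Pole assignment for linear time-invariant systems by periodic memoryless output feedback. \emph{Automatica}, 28:1159--1168, 1992.

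\bibitem{Appeltant} L.~Appeltant et al. Information processing using a single dynamical node as complex system. \emph{Nature Communications}, 2:468, 2011.

\bibitem{BG} R.~G. Bartle and L.~M. Graves. Mappings between function spaces. \emph{Trans. Amer. Math. Soc.}, 72:400--413, 1952.

\bibitem{Carleman} T.~Carleman. Application de la th\'eorie des \'equations int\'egrales lin\'eaires aux syst\`emes d'\'equations diff\'erentielles non lin\'eaires. \emph{Acta Math.}, 59:63--87, 1932.

\bibitem{Coron} J.-M. Coron. On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law. \emph{SIAM J. Control Optim.}, 33:804--833, 1995.

\bibitem{CN} J.-M. Coron and H.-M. Nguyen. Finite-time stabilization in optimal time of homogeneous quasilinear hyperbolic systems in one dimensional space. arXiv:2005.13269, 2020.

\bibitem{FS} P.~Flajolet and R.~Sedgewick. \emph{Analytic Combinatorics}. Cambridge University Press, 2009.

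\bibitem{K1} M.~Krstic. Feedback linearization of hyperbolic PDEs with Volterra nonlinearities. arXiv:2604.27400, 2026.

\bibitem{PartI} M.~Krstic. Approximate feedback linearization for a nonlinear hyperbolic PDE class --- Part I: Volterra truncation. arXiv:2607.04361, 2026.

\bibitem{PartII} M.~Krstic. Approximate feedback linearization for a nonlinear hyperbolic PDE class --- Part II: Neural operator. arXiv:2607.04362, 2026.

\bibitem{Adaptive} M.~Krstic. Adaptive and neural operator control of nonlinear Volterra hyperbolic PDEs. arXiv:2607.06425, 2026.

\bibitem{MAW} A.~S. Morse, B.~D.~O. Anderson, and W.~A. Wolovich. Deadbeat control using periodic feedback. In \emph{Proc. IEEE Conference on Decision and Control}, p.~1726, 1984.

\bibitem{Stelzer} F.~Stelzer, A.~R\"ohm, R.~Vicente, I.~Fischer, and S.~Yanchuk. Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. arXiv:2011.10115, 2020.

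\bibitem{SA} T.~Strecker and O.~M. Aamo. Output feedback boundary control of $2\times2$ semilinear hyperbolic systems. \emph{Automatica}, 83:290--302, 2017.

\bibitem{SAC} T.~Strecker, O.~M. Aamo, and M.~Cantoni. Boundary feedback control of $2\times2$ quasilinear hyperbolic systems: predictive synthesis and robustness analysis. arXiv:2104.04581, 2021.

\bibitem{VK} R.~Vazquez and M.~Krstic. Control of 1-D parabolic PDEs with Volterra nonlinearities, Parts I and II. \emph{Automatica}, 44:2778--2790 and 2791--2803, 2008.

\end{thebibliography}

\end{document}
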